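\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\can}{\operatorname{can}}
\newcommand{\mult}{\operatorname{mult}}

\title{\textbf{Zero-Error Quantum Insertion-Deletion Codes\\ with Order-Optimal Redundancy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct codes for the quantum insertion-deletion (insdel) channels of Leahy, Touchette and Yao. For all $1\le k\le n/2$, we encode $n$ qubits into $n+O(k\log(n/k))$ qubits so that any $k$ insertions and deletions are corrected with zero error, even if their locations are in superposition. For $k\ge2$, this redundancy is optimal among zero-error codes up to a constant factor. The encoder and decoder are circuits of polynomial size. Their construction is randomized: a polynomial-time algorithm outputs a correct pair of circuits with probability at least $1-1/n$. For a small fraction $\delta$ of errors, the rate is $1-O(\delta\log(1/\delta))$. The scheme of Leahy, Touchette and Yao leaves a $\Theta(\sqrt{\delta\log(1/\delta)})$ fraction of corruptions for a further code to handle.
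\end{abstract}

\section{Introduction}

Most of quantum coding theory assumes that the receiver knows which qubit is which. This assumption fails as soon as a qubit can be dropped or added without notice. Leahy, Touchette and Yao~\cite{LTY} formalized such errors as \emph{quantum insertion-deletion (insdel) channels}. Their main theorem, based on the synchronization strings of~\cite{HS17}, efficiently turns a $\delta$ fraction of insdel errors on $n$ qubits into $\Theta(n\sqrt{\delta\log(1/\delta)})$ corruptions and erasures. The square root comes from cutting the data into labelled chunks: short chunks spend many qubits on labels, and long chunks lose many qubits to each error.

Later work gave codes for one deletion~\cite{NH}, permutation-invariant codes for several~\cite{Ouy,SH}, codes over qudits whose dimension grows with the number of deletions~\cite{MH}, and codes derived from classical deletion codes or quantum Reed--Solomon codes~\cite{Hag,SNN}. The relation between quantum insertions and deletions is studied in~\cite{BO,NSN}. Elimelech, Albert and Barg~\cite{EAB} obtain asymptotically good quantum deletion codes by partitioning classical codes. If efficiency is ignored, the existence of exact codes with redundancy $O(k\log(n/k))$ against $k$ errors follows from the general bound of Knill, Laflamme and Viola~\cite{KLV}. None of these works gives efficient qubit codes with that redundancy.

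In the classical setting, the square root was removed by appending to the message a short \emph{sketch}, from which the receiver repairs his copy. Haeupler~\cite{Hae} and Cheng, Jin, Li and Wu~\cite{CJLW} gave deterministic sketches of $O(k\log^2(n/k))$ bits. The first paper also has a sketch of $O(k\log(n/k))$ bits that fails with small probability, and the second has codes of redundancy $O(k\log n)$. For fixed $k$, much sharper results are now known~\cite{GSY,EG}. These methods do not transfer directly to qubits. A receiver who aligns two strings learns something about their content, and he can learn a great deal if the content is repetitive.

In this paper, we obtain efficient qubit codes with zero error and redundancy $O(k\log(n/k))$ for all $k\le n/2$ (Theorem~\ref{thm:main}). This order is optimal for $k\ge2$ (Proposition~\ref{prop:lower}). The circuits are found by a randomized polynomial-time algorithm that succeeds with probability at least $1-1/n$; we do not give a deterministic construction. When the algorithm succeeds, the code works for every message and every error.

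The main difficulty is a conflict between two requirements. For alignment to cause only a few phase errors, every string in the support of a codeword should be free of repetitions. The usual way to correct phase errors makes every small set of positions uniformly random, and this forces some repetitions to occur. We resolve the conflict by splitting the positions into two interleaved halves. The first half is exactly uniform on small sets and always has few repetitions. Wherever it does repeat, the second half is overwritten so as to break the repetition, in a way that a local error cannot notice.

\paragraph{Organization}
Section~\ref{sec:prelim} collects known results. Section~\ref{sec:model} defines the channels and gives a scheme of constant rate. Section~\ref{sec:sketch} constructs a sketch and bounds the disturbance caused by using it. Section~\ref{sec:phase} prepares the two halves, and Section~\ref{sec:qubit} proves the main theorem.

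\section{Preliminaries}\label{sec:prelim}

We refer to~\cite{NC} for the quantum formalism. Logarithms are to base two, and $[n]=\{1,\dots,n\}$. Our circuits consist of Hadamard, NOT, CNOT and Toffoli gates, with ancillas in state $\ket0$. They evaluate classical polynomial-time functions exactly, in superposition. An injection that is polynomial-time in both directions can be applied without leaving garbage. We use the following known results.

\begin{fact}[\cite{LZ,GPT}]\label{fact:css}
For all $R$ and $\kappa$, one can construct in polynomial time a CSS code that encodes $R$ qubits into $O(R+\kappa)$ qubits and has a polynomial-time decoder for $\kappa$ errors.
\end{fact}

\begin{fact}[\cite{HS17,HS18}]\label{fact:sync}
For every $\ell$, one can construct in polynomial time a string of length $\ell$ over a fixed alphabet with the following property. After any $\kappa$ insertions and deletions, a polynomial-time algorithm assigns to each received symbol an index or $\bot$, and all but $4\kappa$ of the surviving symbols get their original index.
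\end{fact}

\begin{fact}[\cite{Jus,SS}]\label{fact:local}
There is a constant $\epsilon\in(0,1)$ such that, for all large $\ell$, one can construct in polynomial time a binary matrix with $\ell$ columns and at most $\ell/400$ rows for which every vector with at most $\epsilon\ell$ ones can be recovered from its syndrome in polynomial time.
\end{fact}

An \emph{$s$-expander} is a bipartite graph of left degree $d$ in which every set of $j\le s$ left vertices has at least $\frac{19}{20}dj$ neighbours.

\begin{fact}[{\cite[Theorem 3]{BGIKS}}]\label{fact:lp}
Let $\Phi$ be the adjacency matrix of a $2s$-expander, with columns indexed by left vertices. If a real vector $v$ has $\ell_1$-norm at most $\eta$ outside some $s$ coordinates, then any $v'$ of least $\ell_1$-norm with $\Phi v'=\Phi v$ satisfies $\|v-v'\|_1\le4\eta$.
\end{fact}

\section{Quantum insdel channels, and a scheme of constant rate}\label{sec:model}

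\subsection{Definition of the channels}

A \emph{script} $e$ is a word over the steps $\mathsf{copy},\mathsf{del}_0,\mathsf{del}_1,\mathsf{ins}_0,\mathsf{ins}_1$. It processes a string from left to right: $\mathsf{copy}$ reads a bit and writes it, $\mathsf{del}_a$ reads a bit that must equal $a$, and $\mathsf{ins}_a$ writes $a$. Steps other than $\mathsf{copy}$ are \emph{edits}, and their number is the \emph{cost} of $e$. Put $E_e\ket z=\ket{e(z)}$ if $e$ applies to $z$, and $E_e\ket z=0$ otherwise. As in~\cite{LTY}, outputs are padded with an end-of-transmission symbol, so strings of different lengths are orthogonal.

\begin{definition}[$k$-edit channel]\label{def:channel}
A \emph{$k$-edit channel} is a channel whose Kraus operators are linear combinations of operators $E_e$ of cost at most $k$. An encoding isometry $V$ and a decoding isometry $U$ \emph{correct $k$ edits} if, for each script $e$ of cost at most $k$, there is a vector $\ket{\eta_e}$ such that
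\[
UE_eV\ket x=\ket x\otimes\ket{\eta_e}\qquad\text{for every basis state }\ket x.
\]
\end{definition}

By linearity, discarding the second register then reverses every $k$-edit channel exactly, even on a message entangled with another system. An insdel channel in the sense of~\cite{LTY} fixes $p$ input registers and $q$ output registers, applies an arbitrary channel from the former to the latter, and transfers the rest in order. Expanding its Kraus operators in the computational basis shows that it is a $(p+q)$-edit channel. Definition~\ref{def:channel} also allows the locations to be in superposition.

\subsection{A solution of constant rate}

We will need to protect a short auxiliary register. For this we use the scheme of~\cite{LTY}, with chunks of one qubit.

\begin{lemma}\label{lem:base}
For all $R$ and $k$, one can construct in polynomial time circuits that encode $R$ qubits into $O(R+k)$ qubits and correct $k$ edits.
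\end{lemma}

\begin{proof}
Alice encodes with Fact~\ref{fact:css} for $18k$ errors. She sends the $i$th code qubit $q$ in a \emph{frame} $0\,0\,1\,a_1\,1\,a_2\cdots1\,a_h\,1\,q\,1$, where $a_1\cdots a_h$ is the $i$th symbol of the string of Fact~\ref{fact:sync}. A frame contains $00$ only at its start and ends in $1$. Hence two frames never overlap in any string, and changing the data bit $q$ of a frame does not change where frames occur. Bob can therefore locate all frames and measure everything except their data bits.

Fix a script of cost at most $k$. All but $k$ frames are copied intact. Any other received frame contains an edit, so there are at most $k$ of them. Bob applies Fact~\ref{fact:sync} to the labels, with $\kappa=2k$. If exactly one frame gets index $i$, he puts its qubit in position $i$; otherwise he puts $\ket0$ there. At most $9k$ original frames are damaged or wrongly indexed, and at most $9k$ others share their index with another frame. The measurement outcome does not depend on the data bits of intact frames. So for each outcome, the resulting operator is the identity on all but $18k$ code qubits, and the CSS decoder corrects it.
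\end{proof}

\section{Sketches and strings with few repetitions}\label{sec:sketch}

In this section and the next, $D=\lceil2n/k\rceil$ and $b=12\lceil C_0\log D\rceil$, where $C_0$ is a large absolute constant. We assume that $D$ exceeds a sufficiently large constant, chosen after $C_0$; in particular $b^{20}\le D$. We increase $n$ to the next multiple of $b$, after which still $n\le kD$. Note that $2^b$ is polynomial in $n$. The positions are divided into \emph{blocks} of length $b$.

Several objects below are drawn at random, once, when the code is constructed. Their failure probabilities add up to $O(n^{-2})$, and all statements assume that no draw has failed.

\subsection{Sketches in the classical setting}

We first need expanders. Let $s\ge k/b^2$, and suppose there are at most $s2^{O(b)}$ left vertices. Take $d$ to be a large multiple of $b$. Let each left vertex choose a random neighbour in each of $d$ disjoint sets of size $2^{21}s$. A given set of size $j\le s$ fails to expand with probability at most $2^{dj}(j/2^{21}s)^{dj/20}=(j/2s)^{dj/20}$, and there are at most $(2s/j)^{O(b)j}$ such sets. So we get an $s$-expander with $O(sb)$ right vertices, except with probability at most $\sum_{j\le s}(j/2s)^{bj}\le s(2s)^{-b}\le n^{-3}$. The next lemma is the argument of Sipser and Spielman~\cite{SS}.

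\begin{lemma}\label{lem:syn}
Let $k\le s=O(k)$, $\ell\le k2^{O(b)}$ and $\beta\le b$. There is an $\F$-linear map from $(\F^\beta)^\ell$ to $O(kb)$ bits such that every vector with at most $s$ nonzero symbols can be recovered from its image, its \emph{syndrome}, in polynomial time.
\end{lemma}

\begin{proof}
Take an $8s$-expander and a linear code $\F^\beta\to\F^d$ of distance at least $d/4$, found greedily in time $2^{O(b)}$. Write the encoding of each symbol on the edges of its left vertex, and output the parity at each right vertex.

Suppose the support has size $j$, with $1\le j\le8s$. At most $dj/10$ of its edges share their right endpoint with another of its edges. So the syndrome has at least $3dj/20$ ones, and setting some symbol to zero lowers that number by at least $d/4-2d/10>0$. The decoder repeatedly changes one symbol so as to lower the number of ones in the residual syndrome. That number never exceeds $ds$. By induction the residual support never exceeds $20s/3$, since one step enlarges it by at most one. Hence the process ends only when the residual is zero.
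\end{proof}

The \emph{gram} of $z$ at $p$ is $z_p\cdots z_{p+b-1}$, if it exists. Let $\Gamma_z(X)$ be the set of grams at positions in $X$. A \emph{partition} always consists of consecutive, possibly empty, intervals.

\begin{definition}[Scattered string]
A string $z\in\{0,1\}^n$ is \emph{scattered} if the following holds for all partitions $(X_i)$ and $(X_i')$ of $[n]$ with $|X_i|\le D^8$ and $\sum_i\big||X_i|-|X'_i|\big|\le2k$. Any collection of pairs $(p,q)\in\bigcup_iX_i\times X'_i$, each with $p\ne q$ and equal grams at $p$ and $q$, in which the $p$'s are distinct and the $q$'s are distinct, has at most $kb^3$ members.
\end{definition}

Taking $X'_i=X_i$ shows that at most $kb^3$ positions have a gram that recurs later in the same part. Remove these positions, and those without a gram, from the sets $X_i\setminus X'_i$. The remaining positions of each part have distinct grams, and at most $kb^3$ of them in total have their gram in $\Gamma_z(X'_i)$. Hence
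\begin{equation}\label{eq:loss}
\sum_i|X_i\setminus X'_i|\le\sum_i|\Gamma_z(X_i)\setminus\Gamma_z(X'_i)|+2kb^3+b.
\end{equation}

\begin{lemma}\label{lem:sketch}
Every scattered $z$ has a sketch of $O(kb)$ bits from which $z$ can be recovered, given any $y$ obtained from $z$ by at most $k$ edits. Once the random objects are fixed, both algorithms are deterministic and run in polynomial time.
\end{lemma}

The proof has three steps. The first finds positions approximately, using signed counts as in~\cite{CCF}. The other two adapt the linked split points of~\cite{CJLW} and the level-by-level hashing of~\cite{IMS,CJLW,Hae}.

\begin{proof}
Each step uses a random hash function that, for any fixed scattered $z$, passes a polynomial-time test with probability at least $3/4$. We draw $n$ such functions in advance. Except with probability $2^n4^{-n}$, every scattered $z$ has one that passes, and Alice names the first in $\lceil\log n\rceil=O(kb)$ bits. For the analysis, fix a script of cost at most $k$ from $z$ to $y$.

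\medskip\noindent\emph{Step 1: approximate positions.}
Cutting the script turns a partition $(Y_i)$ of the positions of $y$ into a partition $(X'_i)$ of $[n]$, and conversely. An edit breaks at most $b$ grams of each string, so
\begin{equation}\label{eq:pull}
\sum_i\big||Y_i|-|X'_i|\big|\le k,\qquad\sum_i|\Gamma_y(Y_i)\,\triangle\,\Gamma_z(X'_i)|\le2kb.
\end{equation}
Let $(X_i)$ be the partition into \emph{segments} of length $L$, the last possibly shorter. Call $(Y_i)$ \emph{admissible} if $\sum_i\big||Y_i|-|X_i|\big|\le k$, and call $\sum_i|X_i\setminus X'_i|$ its \emph{loss}. We show that Bob can find an admissible partition of loss at most $kb^{12}$, for some $L$ with $D^3\le L\le D^8$.

If $n\le D^8$, one segment suffices. So assume $n>D^8$, whence $k>D^7$. Bob works in rounds, holding an admissible partition of loss at most $kF$. He starts with $L=D^3$, $F=D$ and any admissible partition. While $F\ge b^{12}$, a round replaces $(L,F)$ by $(FL,\lceil F^{3/4}\rceil)$. Since $\lceil F^{3/4}\rceil\le F^{4/5}$, there are $O(\log b)$ rounds and $L$ stays at most $D^8$.

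Consider one round. Let $\Delta_i$ be the signed distance between the $i$th cuts of $(X'_i)$ and $(X_i)$. Then $\sum_i\min(|\Delta_i|,L)\le kF$ and $\sum_i|\Delta_i-\Delta_{i-1}|\le2k$. Bob keeps every $F$th cut. Comparing each kept cut with the average of the $F$ cuts ending there gives $\sum_j\min(|\Delta_{jF}|,L)\le3k$. From now on $X_i,X'_i,Y_i$ denote the merged parts. At most $6k/L$ merged segments have an end displaced by $L$ or more, and the others satisfy $\sum|X_i\triangle X'_i|\le6k$.

Put $Q=\lceil\sqrt{Fb^3}\,\rceil$ and $M=\lceil FL/Q^2\rceil\le2L/b^3$. For each $i$ and each $\gamma\in\{0,1\}^b$, let $h_i(\gamma)$ be an independent, uniformly random, signed standard basis vector of $\mathbb Z^M$. Write $S_i(\Gamma)=\sum_{\gamma\in\Gamma}h_i(\gamma)$. Alice tests, by dynamic programming, that every partition $(X''_i)$ satisfies
\begin{equation}\label{eq:test}
\sum_i\big\|S_i(\Gamma_z(X_i))-S_i(\Gamma_z(X''_i))\big\|_1\ge\frac1{2Q}\sum_i|\Gamma_z(X_i)\setminus\Gamma_z(X''_i)|-k.
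\end{equation}
To see that this is likely, let $Z$ be a coordinate of a sum of $r$ of the random vectors, and let $v=r/M$. Then $\mathbb EZ^2=v$ and $\mathbb EZ^4\le v+3v^2$, so H\"older's inequality gives $\mathbb E|Z|\ge v/\sqrt{1+3v}$. The sum thus has expected norm at least $r/\sqrt{1+3r/M}$. This increases with $r$, and is at least $r/2Q$ for $r\le FL$. So \eqref{eq:test} holds in expectation without the term $-k$. Its left side depends on at most $2n$ independent values, each with effect at most $2$. By McDiarmid's inequality, it fails with probability at most $e^{-k/4D}$. There are only $\exp(O(kD^{-2}\log D))$ partitions, so the test passes with probability at least $3/4$.

Let $S=(S_i(\Gamma_z(X_i)))_i$. By \eqref{eq:pull}, Bob's vector $(S_i(\Gamma_y(Y_i)))_i$ is within $O(kb)$ of $S$ in $\ell_1$-norm outside $6kM/L\le k/b^2$ coordinates. Alice sends $\Phi S$, with $\Phi$ as in Fact~\ref{fact:lp} for $s=\lceil k/b^2\rceil$. These are $O(k/b)$ integers of total absolute value $O(bn)$. They take $O(k)$ bits, as does the name of the hash function, since $k>D^7$.

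By linear programming, Bob finds $\hat S$ with $\|\hat S-S\|_1=O(kb)$. By dynamic programming, he then chooses the admissible partition whose vector is closest to $\hat S$. The partition of $y$ that corresponds to $(X_i)$ is admissible and has distance $O(kb)$, so his choice does too. For the partition of $[n]$ corresponding to his choice, the left side of \eqref{eq:test} is therefore $O(kb)$. By \eqref{eq:loss}, the new loss is $O(Qkb+kb^3)=O(kb^{5/2}\sqrt F)$. This is at most $kF^{3/4}$, because $F^{1/4}\ge b^3$.

\medskip\noindent\emph{Step 2: all but $O(k)$ short intervals.}
Put $\tau=b^{12}$ and $W=8\tau b^3$. Mark each word of $\{0,1\}^b$ independently with probability $1/\tau$. A position is an \emph{anchor} if its gram is marked and the next $\tau-1$ grams exist and are unmarked. Anchors are at least $\tau$ apart. If an anchor $p$ is followed by the anchor $p'$ and $p'-p\le2W$, its \emph{record} is
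\[
(\text{index of the part containing }p,\ \text{gram at }p,\ p'-p,\ \text{gram at }p').
\]
Alice uses the segments $X_i$ as parts, and Bob uses the $Y_i$ from Step~1. An anchor of $z$ is \emph{exceptional} if it has no record, or if its gram occurs elsewhere in its segment. Divide $[n]$ into \emph{cells} of length $W$. Alice tests that there are $O(k)$ exceptional anchors and $O(k)$ cells with no anchor.

By Markov's inequality, it suffices to bound the two expectations. In all but $k+2$ cells, all $W$ grams exist and fewer than $b^3$ of them recur later in the cell. Split such a cell into $4b^3$ windows of length $2\tau$. At least $2b^3$ windows contain only grams that are unique in the cell. Each of these has an anchor in its first half with probability $(1-1/\tau)^{\tau-1}\ge1/e$, independently. So the cell has no anchor with probability at most $1/D$, and we expect $O(k)$ cells without anchors. Every anchor with no record, except the last, is followed by such a cell before the next anchor. Finally, at most $2kb^3$ positions share their gram with another position of their segment, and each is marked with probability $1/\tau$.

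Apart from its first entry, the record of $p$ is determined by the substring from $p$ to $p'+\tau+b-2$. Each position lies in $O(1)$ such substrings. So in both strings, all but $O(k)$ of them are copied intact. The sets $X_i\setminus X'_i$ form $O(k)$ intervals of total length at most $k\tau$, so they contain $O(k)$ anchors. Hence all but $O(k)$ anchors with a record, in either string, correspond under the script to an anchor of the other string with the same record. Call the rest \emph{disturbed}.

Alice sends the syndrome of the indicator vector of her set of records, and Bob recovers this set by Lemma~\ref{lem:syn}. She also sends the positions and grams of the first anchor, the exceptional anchors and their successors, in $O(kb)$ bits. Bob can now list all anchors of $z$ from left to right, since the segment and gram of a non-exceptional anchor identify its record.

For each non-exceptional anchor $p$, he looks for an anchor of $y$ with the same record. He copies $p'-p$ bits from there to positions $p,\dots,p'-1$. This is correct unless $p$ or the chosen anchor is disturbed, and no anchor of $y$ is chosen twice. The stretches following exceptional anchors, and the stretch before the first anchor, meet $O(k)$ cells. So Bob obtains a string that agrees with $z$ outside $O(k)$ cells.

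\medskip\noindent\emph{Step 3: shrinking the cells.}
Put $J=\lceil\sqrt b\,\rceil$, and let $B$ be the least number of the form $bJ^i$ with $B\ge W$. Then $B\le b^{17}$ and $i=O(1)$. Suppose Bob's string is correct outside $O(k)$ cells of length $B$. We show how to replace $B$ by $B/J$ using $O(kb)$ bits.

Hash each cell of $z$ to $b$ bits by an independent random linear map. Alice sends the syndrome of the list of hash values, so Bob learns them all. A \emph{$j$-match} for a cell is a substring, together with a word $v$ within $j$ edits of it that has the length and hash value of the cell. It is \emph{false} if $v$ is not the content of the cell. Let $r=\lceil k/J\rceil$. Alice tests that no $r$ cells have false $2J$-matches in $z$ whose starting positions are in nondecreasing order. A cell and a starting position allow $B^{O(J)}\le2^{b/4}$ words $v$. So the test is a polynomial-time dynamic program, and it fails with probability at most
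\[
\binom nr\binom{n+r}r2^{-3br/4}\le\big((2eDJ)^2\,2^{-3b/4}\big)^r\le1/4.
\]

Bob finds $J$-matches, on disjoint substrings of $y$ in order, for as many cells as possible. He fills those cells with the words $v$. The script supplies such matches for all but $k/J$ cells. At most $k/J$ of the substrings he chooses involve more than $J$ edits of the script. His other false matches give false $2J$-matches in $z$, so there are at most $r-1<k/J$ of them. Thus at most $3k/J$ cells are wrong, which makes at most $3k$ cells of length $B/J$.

After $O(1)$ repetitions, $O(k)$ blocks are wrong, and one more syndrome yields $z$.
\end{proof}

\subsection{Sketches in the quantum setting}

A quantum receiver who has computed $z$ must still get rid of $y$. He replaces it by $\can(z,y)$, the lexicographically first script of least cost from $z$ to $y$, which is computable by dynamic programming. We show that this reveals little about $z$, provided that $z$ is nowhere close to periodic.

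A \emph{dyadic interval} $I$ consists of the blocks numbered $j2^h+1,\dots,(j+1)2^h$, for some $j,h\ge0$ such that all these blocks exist. We write $|I|=2^h$.

\begin{definition}[Pattern]
A \emph{pattern} in $I$ consists of $r\ge|I|/2$ blocks $B_1,\dots,B_r$ of $I$, in increasing order, and positive integers $d_1,\dots,d_r$ with $d_1+\sum_j|d_{j+1}-d_j|\le|I|$. The translates $B_j+d_j$ must lie inside $I$, be disjoint, and be in increasing order. The \emph{equations} of the pattern are $z_p=z_{p+d_j}$ for $p\in B_j$. A string is \emph{pattern-free} if it violates some equation of every pattern in every dyadic interval.
\end{definition}

\begin{lemma}\label{lem:record}
For any scripts $e,e'$ of cost at most $k$, there is a function $f_{e,e'}(z)$ depending on at most $120k$ blocks that, for pattern-free $z$, is the indicator of the event that $e$ applies to $z$ and $\can(z,e(z))=e'$.
\end{lemma}

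\begin{proof}
Draw a script as a lattice path whose coordinates count the bits read and written. Two paths with the same ends decompose into common steps and \emph{excursions}, which are pairs of subpaths meeting only at their ends.

Suppose two scripts give the same output on a pattern-free $z$. We claim that an excursion with $\kappa$ edits in total reads fewer than $18b\kappa$ bits. Otherwise it reads $16\kappa$ whole blocks, and hence a dyadic interval $I$ with $|I|\ge4\kappa$. The subpaths do not cross. So we may order them such that an output bit copied by the first from $p$ and by the second from $q$ always has $0<q-p\le\kappa$. For all but $\kappa$ blocks of $I$, the first subpath copies the block in consecutive steps, and the second writes the same stretch of output by consecutive copies. Each such block equals a translate of itself. These translates are disjoint and in order, and the shift changes by at most one per edit. At most $\kappa$ of them leave $I$. What remains is a pattern satisfied by $z$, a contradiction.

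First consider the event that both $e$ and $e'$ apply and $e(z)=e'(z)$. It is empty on pattern-free strings if the paths have different ends or an excursion violates the claim. Otherwise it depends only on the deleted bits and the bits read in excursions. These lie in at most $2k+20\cdot2k$ blocks.

Given this event, $e'$ fails to be canonical exactly when some script $e''$ with the same output precedes it, by cost and then lexicographically. In that case, replacing a single excursion of $e'$ by that of $e''$ already gives an earlier script: take an excursion on which $e''$ is cheaper or, if there is none, the first one. If the replaced subword of $e'$ has cost $\kappa$, the excursion has at most $2\kappa$ edits. So the subword reads fewer than $36b\kappa$ bits.

It therefore suffices to examine the subwords of $e'$ that satisfy this bound. Whether one of them can be improved depends only on the bits it reads. A minimal family of these subwords with the same union covers each step at most twice, so its total cost is at most $2k$. It therefore reads from at most $38\cdot2k$ blocks.
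\end{proof}

\section{Correcting phase errors while avoiding repetitions}\label{sec:phase}

By Lemmas~\ref{lem:sketch} and~\ref{lem:record}, we need a code that corrects phase errors on $120k$ blocks and uses only scattered, pattern-free strings. Split the positions into
\[
\sC=\{p:p\equiv0,1,3\pmod 6\},\qquad\sA=\{p:p\equiv2,4,5\pmod 6\}.
\]
Every residue modulo $6$ is a difference of two elements of $\{0,1,3\}$, and also of $\{2,4,5\}$. So for every $d$, any six consecutive positions include a $p$ with $p,p+d\in\sC$, and a $p$ with $p,p+d\in\sA$. The \emph{weight} of a vector is the number of blocks on which it is nonzero.

Put $t=\lceil240k/\epsilon\rceil$, $K=36t$ and $\lambda=tb$. Let $H$ be the map of Lemma~\ref{lem:syn} for $4K$ errors, with one symbol of $b/2$ bits per block, and let $r=O(kb)$ be its number of rows. We use it on both $\F^\sC$ and $\F^\sA$. No nonzero vector of weight at most $4K$ lies in its kernel. Hence, for a uniform \emph{seed} $s\in\F^r$, the vector $H^\tp s$ is uniform on any $4K$ blocks.

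\subsection{The first half}

For $c\in\F^\sC$ and $p\in\sC$, let $w_p=(c_p,c_{p+6},\dots,c_{p+b-6})$, and call $[p,p+b-6]$ the \emph{span} of $p$.

\begin{definition}[Typical string]
A \emph{chain} in $c$ is a list of $K$ pairs $(p_j,q_j)$ with $w_{p_j}=w_{q_j}$, such that the spans of the $p_j$ are disjoint and in increasing order, the differences $q_j-p_j$ are all positive or all negative, and $\sum_j|q_{j+1}-q_j|\le kD^9$. A string is \emph{typical} if it differs in at most $t$ blocks from a string with no chain.
\end{definition}

A uniform superposition of the strings $x+H^\tp s$ corrects phase errors, and nearly all of its terms are typical. For zero error, we must remove the other terms while keeping the distribution on any $t$ blocks exactly uniform. Passing from almost to exact independence by a small correction goes back to~\cite{AGM,AL}. We make the correction computable by naming bad seeds through canonical witnesses, as in~\cite{KL}. We undo it by oblivious amplitude amplification~\cite{BCCKS}.

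\begin{lemma}\label{lem:first}
There are a polynomial-time map $\mu$ from strings $\omega$ of a fixed length $O(kb)$ to $\F^\sC$, and sets $\Omega_x$ of such strings for $x\in\F^\sC$, such that $x+\mu(\omega)$ is typical whenever $\omega\in\Omega_x$. Moreover, writing
\[
\ket{\psi_{x,\chi}}=|\Omega_x|^{-1/2}\sum_{\omega\in\Omega_x}(-1)^{\chi\cdot(x+\mu(\omega))}\ket\omega,
\]
one polynomial-size circuit maps $\ket x$ to $\ket x\ket{\psi_{x,0}}$. Another maps $\ket x\ket{\psi_{x,\chi}}$ to $\ket x\ket{\phi_\chi}$ for every $\chi$ of weight at most $t/2$, where $\ket{\phi_\chi}$ does not depend on $x$.
\end{lemma}

\begin{proof}
Fix $x$. Call $s$ \emph{bad} if $x+H^\tp s$ has a chain, and \emph{good} otherwise. Dynamic programming decides this, and finds a canonical chain if there is one.

\medskip\noindent\emph{Naming bad seeds.}
A chain can be written down through the increments of $(p_j)$ and $(q_j)$, in a prefix code of logarithmic length. By concavity this takes $O(t\log D)$ bits, which is at most $3\lambda$ when $C_0$ is large. A chain imposes $Kb/6=6\lambda$ linear equations on at most $4K$ blocks. They are triangular, hence independent, and so they confine $s$ to an affine space of dimension $r-6\lambda$. The canonical chain and the coordinates of $s$ in this space give each bad seed a \emph{name} in $\{0,1\}^{r-3\lambda}$. Names can be recognized and decoded in polynomial time.

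In particular, at most a quarter of the seeds are bad. Draw seeds $s_1,\dots,s_n$ in advance. Except with probability $2^n4^{-n}$, one of them is good for each $x$. Applying this to $x+H^\tp s$, we may send each seed $s$ to the first good seed among $s+s_1,\dots,s+s_n$. Let $\mult(s)$ be the number of preimages of $s$ under this map. It is computable in polynomial time, vanishes on bad seeds, and satisfies $\mult(s)\le n\le2^\lambda$ and $\sum_s\mult(s)=2^r$.

\medskip\noindent\emph{Interpolation.}
There are at most $(eD)^t\le2^{\lambda/2}$ sets of at most $t$ blocks. So each vector of weight at most $t$ in $\F^\sC$ can be given a rank $\zeta\in\{0,1\}^\lambda$. Let $\xi(\zeta)$ be the vector of rank $\zeta$, or $0$ if $\zeta$ is unused. For a set $G$ of blocks, let $v_G$ agree with $v$ on $G$ and vanish elsewhere. If $f$ depends on a set $T$ of at most $t$ blocks, then
\[
f(u+v)=\sum_{G'}\ \sum_{G\subseteq G'}(-1)^{|G'\setminus G|}f(u+v_G),
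\]
where $G'$ runs over the sets of at most $t$ blocks on which $v$ is nonzero. Indeed, the inner sum vanishes unless $G'\subseteq T$, and the remaining identity is M\"obius inversion. Collecting terms gives
\begin{equation}\label{eq:interp}
f(u+v)=\sum_\zeta\nu_v(\zeta)f(u+\xi(\zeta)).
\end{equation}
Here $\nu_v(\zeta)=\sum_{i\le t-|G|}(-1)^i\binom{\mathrm{weight}(v)-|G|}{i}$ if $\zeta$ is the rank of one of the vectors $v_G$ above, and $\nu_v(\zeta)=0$ otherwise. These integers do not depend on $f$ or $u$, and $|\nu_v(\zeta)|\le2^\lambda$.

\medskip\noindent\emph{The set $\Omega_x$.}
Let $\omega=(s,\zeta,\zeta',\rho,j)$, where $\zeta,\zeta'\in\{0,1\}^\lambda$, $\rho\in\{0,1\}^{r-3\lambda}$ and $0\le j<2^{3\lambda+2}$. Put $\mu(\omega)=H^\tp s+\xi(\zeta)$ and
\[
g(s,\zeta,\zeta',\rho)=2^{3\lambda}\,\mathbf 1[s\text{ is good}]+2^\lambda\mult(s)\,\nu_{H^\tp(s+s')+\xi(\zeta')}(\zeta).
\]
Here $s'$ is the bad seed named by $\rho$, and the second term is omitted if $\rho$ is not a name. The second term is at most $2^{3\lambda}$ in absolute value and vanishes for bad $s$. So $g$ is an integer in $[0,2^{3\lambda+1}]$, and it is zero for bad $s$. Let $\Omega_x=\{\omega:j<g(s,\zeta,\zeta',\rho)\}$. Membership is decidable in polynomial time, and it implies that $x+\mu(\omega)$ is typical.

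For $f$ depending on at most $t$ blocks, \eqref{eq:interp} gives
\[
\sum_{\omega\in\Omega_x}f(\mu(\omega))
=2^{r+\lambda}\sum_{s\text{ good},\,\zeta}f(H^\tp s+\xi(\zeta))+2^{r+\lambda}\sum_{s'\text{ bad},\,\zeta'}f(H^\tp s'+\xi(\zeta'))
=2^{2r+2\lambda}\,\mathbb Ef,
\]
where $\mathbb Ef$ is the mean over $\F^\sC$. There are $2^{2r+2\lambda+2}$ strings $\omega$, so
\begin{equation}\label{eq:quarter}
\mathbb E_\omega\big[\mathbf 1[\omega\in\Omega_x]\,f(\mu(\omega))\big]=\tfrac14\,\mathbb Ef.
\end{equation}

\noindent\emph{The circuits.}
Let $\ket{\phi_\chi}$ be the normalized sum of $(-1)^{\chi\cdot\mu(\omega)}\ket\omega$ over all $\omega$. For $\chi$ of weight at most $t/2$ these states are orthonormal; let $P$ project onto their span. Hadamard gates turn the register $s$ of $\ket{\phi_\chi}$ into $\ket{H\chi}$. From this we can compute $\chi$, remove the sign $(-1)^{\chi\cdot\xi(\zeta)}$, and test whether the other registers are in uniform superposition. Thus $2P-I$ has a polynomial-size circuit. So does $I-2\Pi$, where $\Pi$ projects onto the strings of $\Omega_x$, controlled on $x$.

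Applying \eqref{eq:quarter} to $f(u)=(-1)^{(\chi+\chi')\cdot u}$ gives $P\Pi P=P/4$. Also, $\ket{\psi_{x,\chi}}=(-1)^{\chi\cdot x}\,2\Pi\ket{\phi_\chi}$. Therefore
\[
(I-2\Pi)(2P-I)\ket{\psi_{x,\chi}}=(-1)^{\chi\cdot x}(I-2\Pi)^2\ket{\phi_\chi}=(-1)^{\chi\cdot x}\ket{\phi_\chi}.
\]
To obtain the second circuit, compute $\chi$ as above, cancel the sign, and uncompute. To obtain the first, apply the two reflections in the opposite order to $\ket{\phi_0}$.
\end{proof}

\subsection{The second half}

Given $c\in\F^\sC$, call a dyadic interval \emph{flagged} if it has a pattern such that $c$ satisfies all equations with both positions in $\sC$. Working upwards from the smallest intervals, call $I$ \emph{active} if it is flagged and its active proper subintervals cover fewer than $\frac{19}{20}|I|$ blocks. A block is \emph{owned} by the smallest active interval containing it, if there is one. This stopping rule is modelled on the sparse families of harmonic analysis (see~\cite{Ler}).

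All of this is computable by dynamic programming. Whether $I$ is active, and which blocks it owns, depend only on the restriction of $c$ to $I$. An active $I$ owns at least $|I|/20$ blocks.

\begin{lemma}\label{lem:typical}
If $c$ is typical, then $\sum_{I\text{ active}}|I|=O(k)$, and every $z$ with $z_\sC=c$ is scattered.
\end{lemma}

\begin{proof}
Let $c$ be obtained from a string $u$ with no chain by changing at most $t$ blocks. Suppose the maximal active intervals cover $v$ blocks. Their patterns provide at least $v/2$ blocks whose translates are disjoint and in increasing order. Each gives a pair $p<q$ with $w_p=w_q$, whose spans lie in the block and its translate. At most $3t$ pairs meet a changed block. Any $K$ of the others form a chain in $u$. So $v/2<K+3t$, and $\sum_{I\text{ active}}|I|\le20v=O(k)$.

Now suppose $z$ is not scattered. Take $kb^3+1$ pairs witnessing this, sorted by $p$. Comparing each $q_j$ with the left end of its part $X'_i$ gives
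\[
\sum_j|q_{j+1}-q_j|\le n+2\big((kb^3+1)D^8+2kD^8\big)\le kD^9,
\]
since each part is used by at most $D^8$ pairs. For some $a\in\{0,\dots,5\}$, at least a sixth of the pairs have $p+a,q+a\in\sC$, and then $w_{p+a}=w_{q+a}$. Discard the at most $4tb$ pairs for which one of the two spans meets a changed block. Keep the more common sign of $q-p$, and then keep every $b$th pair. At least $(kb^3/6-4tb)/2b\ge K$ pairs remain, which gives a chain in $u$.
\end{proof}

Let $H_I$ be the matrix of Fact~\ref{fact:local} on the positions of $\sA$ in $I$. It has at most $b|I|/800$ rows.

\begin{lemma}\label{lem:second}
One can draw in polynomial time a string $\sigma\in\F^\sA$ that has the following property, except with probability $O(n^{-2})$. Let $z$ be any string, and define active intervals from $z_\sC$. Suppose that for each active $I$ there is a seed $s_I$ such that $z_\sA$ agrees with $\sigma+H_I^\tp s_I$ on the blocks owned by $I$. Then $z$ is pattern-free.
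\end{lemma}

\begin{proof}
Suppose such a $z$ satisfies a pattern in $I$. Then $I$ is flagged, so the active intervals contained in $I$ cover at least $\frac{19}{20}|I|$ blocks. Their sizes add up to at most $20|I|$. Thus $z$ gives rise to the following data:
\begin{itemize}
\item a pattern in $I$ (at most $2^{4|I|}$ choices);
\item a family of dyadic subintervals with these two properties (at most $2^{2|I|}$ choices);
\item a seed for each member of the family (at most $2^{b|I|/40}$ choices);
\item the bits of $z_\sA$ in the uncovered blocks of $I$ (at most $2^{b|I|/40}$ choices).
\end{itemize}
These data and $\sigma$ determine $z_\sA$ on $I$. Let $\mathcal E_I$ be the event that, for some choice of the data, all equations of the pattern with both positions in $\sA$ hold. It depends only on the restriction of $\sigma$ to $I$. It suffices to avoid all events $\mathcal E_I$.

For fixed data, at least $(\frac12-\frac1{20})|I|\frac b6=\frac{3b|I|}{40}$ of these equations have their smaller position $p$ in a covered block, and these positions are distinct. Revealing a uniform $\sigma$ from right to left gives
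\[
\Pr[\mathcal E_I]\le2^{6|I|+2b|I|/40-3b|I|/40}\le2^{-b|I|/50}.
\]
Let $\pi_I$ be the probability of avoiding $\mathcal E_{I'}$ for all dyadic $I'\subseteq I$. Then $\pi_I\ge2\cdot4^{-|I|}$. This holds for a single block, which has no pattern. For larger $I$, independence of the two halves gives $\pi_I\ge4\cdot4^{-|I|}-2^{-b|I|/50}\ge2\cdot4^{-|I|}$.

Tile the blocks by the maximal dyadic intervals that are single blocks or satisfy $b|I|\le200\log n$. On each tile, independently, choose $\sigma$ uniformly among the strings that avoid all events inside the tile. These strings can be listed in polynomial time. Any dyadic $I$ not contained in a tile is a union of tiles. For such $I$, the event $\mathcal E_I$ now has probability at most $4^{|I|}2^{-b|I|/50}\le2^{-b|I|/60}\le n^{-3}$.
\end{proof}

\section{Qubit insdel codes with order-optimal redundancy}\label{sec:qubit}

We can now assemble the code. A codeword has a short \emph{header}, protected by Lemma~\ref{lem:base}, and a \emph{body} of $n$ qubits. The body carries no labels or barriers. The header holds the seeds, the overwritten data and the sketch, all in superposition.

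\begin{theorem}\label{thm:main}
For all $n$ and $1\le k\le n/2$, there are circuits of size polynomial in $n$ that encode $n$ qubits into
\[
N=n+O\big(k\log(n/k)\big)
\]
qubits and correct $k$ edits. In particular, they reverse every $k$-edit channel with zero error. A randomized classical algorithm, given $n$ and $k$, runs in time polynomial in $n$ and outputs such circuits with probability at least $1-1/n$.
\end{theorem}

For $\delta$ below an absolute constant and $n\ge1/\delta$, take $k=\lceil2\delta n\rceil$. Then $N\le2n$, so the code has rate $1-O(\delta\log(1/\delta))$ and corrects every insdel channel of~\cite{LTY} with error fraction $\delta$.

\begin{proof}
If $n/k$ is bounded by a constant, Lemma~\ref{lem:base} suffices. Otherwise we use Sections~\ref{sec:sketch} and~\ref{sec:phase} with $k'=3k$ in place of $k$. Padding $n$ to a multiple of $b$ costs fewer than $b$ qubits. The random draws all succeed with probability $1-O(n^{-2})\ge1-1/n$. The protocol is as follows, with all computations done coherently.

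\begin{framed}
\noindent\textbf{Alice's encoding of a basis state $\ket{x_\sC,x_\sA}$}
\begin{enumerate}
\item Prepare $\ket{\psi_{x_\sC,0}}$ in a register $\omega$. Prepare uniform superpositions of a seed $s_0\in\F^r$ and of a \emph{pool} of $O(kb)$ bits.
\item Let $c=x_\sC+\mu(\omega)$. Give the active intervals $I$ of $c$, in a fixed order, consecutive disjoint pieces $s_I$ of the pool.
\item Define $z$ by $z_\sC=c$, with $z_\sA=\sigma+H_I^\tp s_I$ on blocks owned by $I$, and $z_\sA=x_\sA+H^\tp s_0$ on unowned blocks.
\item Let $a$ consist of $\omega$, $s_0$, the pool, the bits of $x_\sA$ in owned blocks, and the sketch of $z$, each padded to a fixed length. Apply the map $(x,\omega,s_0,\text{pool})\mapsto(a,z)$.
\item Encode $a$ into $N_0$ qubits by Lemma~\ref{lem:base}, against $k'$ edits. Send these, followed by $z$.
\end{enumerate}
\end{framed}

\begin{framed}
\noindent\textbf{Bob's decoding}
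\begin{enumerate}
\item Decode $a$ from the first $N_0-k$ qubits. Measure the next $2k$ qubits, and call the rest $y$.
\item Compute $z$ from $y$ and the sketch. Compute $e'=\can(z,y)$, and erase $y$ using $y=e'(z)$.
\item Invert the map in Alice's step 4.
\item Apply Hadamard gates to $s_0$ and the pool, and remove the phase error on $\sA$ as described below.
\item Apply the second circuit of Lemma~\ref{lem:first} to $x_\sC$ and $\omega$. Output the register $x$.
\end{enumerate}
\end{framed}

Every $c$ that occurs is typical. By Lemma~\ref{lem:typical}, a pool of $O(kb)$ bits suffices, $O(k)$ blocks are owned, and $z$ is scattered. So $N_0=O(kb)=O(k\log(n/k))$. By Lemma~\ref{lem:second}, $z$ is pattern-free. The map in Alice's step 4 is invertible in polynomial time: $z_\sC$ and $\omega$ give $x_\sC$ and the owned blocks, and then $a$ and $z_\sA$ give $x_\sA$. We now fix a script of cost at most $k$ and verify Definition~\ref{def:channel}.

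\medskip\noindent\emph{From edits to phase errors.}
None of the first $N_0-k$ output qubits is a copy of a body qubit. No output qubit after position $N_0+k$ is a copy of a header qubit. Fixing the outcome on the $2k$ qubits in between turns any copies there into deletions. So for each outcome, the error is zero or a tensor product of an operator on the header and an operator $E_e$ on the body, both given by scripts of cost at most $k'$. Lemma~\ref{lem:base} restores the register $a$ exactly.

In step 2, Bob recovers $z$ in every term, by Lemma~\ref{lem:sketch}. For each value of $e'$, the registers $(a,z)$ then hold Alice's state with every term multiplied by $f_{e,e'}(z)$. By Lemma~\ref{lem:record}, this factor is a linear combination of characters $(-1)^{\chi\cdot z}$ with $\chi$ of weight at most $120k'$. The coefficients do not depend on $x$. By linearity, it remains to show that steps 3--5 correct one such character, leaving $\ket x$ and a state independent of $x$.

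\medskip\noindent\emph{The phase error on $\sA$.}
Fix $\omega$, and hence $c$. Write $\chi_\sA=\chi^0+\sum_I\chi^I$, where $\chi^0$ is supported on the unowned blocks and $\chi^I$ on the blocks owned by $I$. After the Hadamard gates, $s_0$ holds $H\chi^0$, each piece $s_I$ holds $H_I\chi^I$, and the rest of the pool is zero. The term has sign
\[
(-1)^{\chi_\sC\cdot c+\chi^0\cdot x_\sA+\sum_I\chi^I\cdot\sigma}.
\]
Bob recovers $\chi^0$ from its syndrome. For each active $I$, he computes a vector $\hat\chi^I$ that has syndrome $H_I\chi^I$ and is supported on the blocks owned by $I$. He takes the output of the decoder of Fact~\ref{fact:local} if it has these two properties, and otherwise finds one by Gaussian elimination.

He then applies the sign $(-1)^{\chi^0\cdot x_\sA+\sum_I\hat\chi^I\cdot\sigma}$, and writes $\hat\chi=\chi^0+\sum_I\hat\chi^I$ in a new register. The summands have disjoint supports determined by $c$. So $c$ and $\hat\chi$ determine all the syndromes, and he erases them. Up to normalization, the state is now
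\begin{equation}\label{eq:state}
\ket{x_\sC,x_\sA}\sum_{\omega\in\Omega_{x_\sC}}\ket\omega\otimes\ket{v(c)},\qquad
\ket{v(c)}=(-1)^{\chi_\sC\cdot c+(\hat\chi+\chi_\sA)\cdot\sigma}\ket{\hat\chi}.
\end{equation}

Call a dyadic interval $I$ \emph{heavy} if $\chi$ is nonzero on more than $\epsilon|I|$ of its blocks. Let $T$ be the union of the heavy intervals. It contains the support of $\chi$. The maximal heavy intervals are disjoint, so $T$ has at most $120k'/\epsilon\le t/2$ blocks. If an active $I$ is not heavy, then $\hat\chi^I=\chi^I$ by Fact~\ref{fact:local}. Hence
\[
\hat\chi+\chi_\sA=\sum_{I\text{ heavy and active}}(\hat\chi^I+\chi^I).
\]
For fixed $\chi$, the presence and value of each summand depend only on the restriction of $c$ to $I$. So $\ket{v(c)}$ depends only on the restriction of $c$ to $T$.

\medskip\noindent\emph{The phase error on $\sC$.}
Expand $\ket{v(c)}=\sum_{\chi'}(-1)^{\chi'\cdot c}\ket{v_{\chi'}}$, where $\chi'\in\F^\sC$ is supported on $T$. The vectors $\ket{v_{\chi'}}$ do not depend on $x$, and neither does $|\Omega_{x_\sC}|$, by \eqref{eq:quarter}. The normalized state \eqref{eq:state} is $\ket x\sum_{\chi'}\ket{\psi_{x_\sC,\chi'}}\ket{v_{\chi'}}$. By Lemma~\ref{lem:first}, step 5 maps it to
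\[
\ket x\otimes\sum_{\chi'}\ket{\phi_{\chi'}}\ket{v_{\chi'}}.
\]
The second factor is independent of $x$, as required.
\end{proof}

The matching lower bound is the standard entropy argument for dephasing channels (compare~\cite{DS}). It also covers degenerate codes.

\begin{proposition}\label{prop:lower}
Let $2\le k\le n/2$. If $n$ qubits are encoded into $N$ qubits so as to correct $k$ edits, then $N-n\ge\log\binom N{\lfloor k/2\rfloor}=\Omega(k\log(n/k))$.
\end{proposition}

\begin{proof}
Let $\mathcal X$ be the set of strings in $\F^N$ with $\lfloor k/2\rfloor$ ones. The operator $Z=\ket0\bra0-\ket1\bra1$ is a combination of scripts of cost two. So applying $Z^\chi$, for a uniform $\chi\in\mathcal X$, is a $k$-edit channel. On input $\ket w$, its environment receives $\ket{\theta_w}=|\mathcal X|^{-1/2}\sum_\chi(-1)^{\chi\cdot w}\ket\chi$.

Send the maximally mixed code state, and let $p$ be its diagonal. Write $\mathrm S$ for entropy, and $B$ and $E$ for the output and the environment. Exact correction gives $n=\mathrm S(B)-\mathrm S(E)$~\cite[Section 12.4]{NC}. The output also has diagonal $p$, so $\mathrm S(B)\le\mathrm S(p)$. The map $w\mapsto\theta_w$ sends $p$ to the state of $E$, and the uniform distribution to the maximally mixed state. Monotonicity of relative entropy gives $\log|\mathcal X|-\mathrm S(E)\le N-\mathrm S(p)$. Together these yield $n\le N-\log|\mathcal X|$.
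\end{proof}

\section{Conclusion}

We have shown that $k\le n/2$ insertions and deletions on $n$ qubits can be corrected exactly, by polynomial-size circuits, with $O(k\log(n/k))$ extra qubits. For a small fraction $\delta$ of errors, the best rate of zero-error qubit insdel codes is therefore $1-\Theta(\delta\log(1/\delta))$, whether or not polynomial-size circuits are required.

Our construction makes random choices that we do not know how to certify efficiently: the expanders, the lists of hash functions and seeds, and the string $\sigma$. A deterministic construction of quantum codes with the same guarantees remains open.

The constants in the redundancy and in the exponent of the circuit size are large, and we have not tried to reduce them. It would be good to determine the best constant in front of $\delta\log(1/\delta)$, and to know whether circuits of nearly linear size suffice.

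\begin{thebibliography}{BCCKS14}\small
\bibitem[AGM03]{AGM} N.~Alon, O.~Goldreich, Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Inform. Process. Lett.} 88, 2003.
\bibitem[AL13]{AL} N.~Alon, S.~Lovett. Almost $k$-wise vs.\ $k$-wise independent permutations, and uniformity for general group actions. \emph{Theory Comput.} 9, 2013.
\bibitem[BCCKS14]{BCCKS} D.~Berry, A.~Childs, R.~Cleve, R.~Kothari, R.~Somma. Exponential improvement in precision for simulating sparse Hamiltonians. STOC 2014.
\bibitem[BGIKS08]{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.
\bibitem[BO26]{BO} L.~Bulled, Y.~Ouyang. The equivalence of quantum deletion and insertion errors on permutation-invariant codes. arXiv:2602.08780.
\bibitem[CCF02]{CCF} M.~Charikar, K.~Chen, M.~Farach-Colton. Finding frequent items in data streams. ICALP 2002.
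\bibitem[CJLW18]{CJLW} K.~Cheng, Z.~Jin, X.~Li, K.~Wu. Deterministic document exchange protocols, and almost optimal binary codes for edit errors. FOCS 2018; arXiv:1804.05776.
\bibitem[DS05]{DS} I.~Devetak, P.~Shor. The capacity of a quantum channel for simultaneous transmission of classical and quantum information. \emph{Comm. Math. Phys.} 256, 2005.
\bibitem[EAB26]{EAB} D.~Elimelech, V.~Albert, A.~Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995.
\bibitem[EG26]{EG} E.~En Gad. Explicit codes correcting $t$ edits with redundancy coefficient $2t-1$. arXiv:2612.29627.
\bibitem[GPT22]{GPT} S.~Gu, C.~Pattison, E.~Tang. An efficient decoder for a linear distance quantum LDPC code. arXiv:2206.06557.
\bibitem[GSY26]{GSY} R.~Gabrys, S.~Singhvi, E.~Yaakobi. Making every edit count: efficient binary edit correction at the Gilbert--Varshamov bound. arXiv:2611.04023.
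\bibitem[Hae19]{Hae} B.~Haeupler. Optimal document exchange and new codes for insertions and deletions. FOCS 2019; arXiv:1804.03604.
\bibitem[Hag22]{Hag} M.~Hagiwara. Quantum deletion codes derived from classical deletion codes. arXiv:2208.05699.
\bibitem[HS17]{HS17} B.~Haeupler, A.~Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. STOC 2017.
\bibitem[HS18]{HS18} B.~Haeupler, A.~Shahrasbi. Synchronization strings: explicit constructions, local decoding, and applications. STOC 2018.
\bibitem[IMS05]{IMS} U.~Irmak, S.~Mihaylov, T.~Suel. Improved single-round protocols for remote file synchronization. INFOCOM 2005.
\bibitem[Jus72]{Jus} J.~Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Trans. Inform. Theory} 18, 1972.
\bibitem[KL83]{KL} R.~Karp, M.~Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.
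\bibitem[KLV00]{KLV} E.~Knill, R.~Laflamme, L.~Viola. Theory of quantum error correction for general noise. \emph{Phys. Rev. Lett.} 84, 2000.
\bibitem[Ler13]{Ler} A.~Lerner. A simple proof of the $A_2$ conjecture. \emph{Int. Math. Res. Not.}, 2013.
\bibitem[LTY19]{LTY} J.~Leahy, D.~Touchette, P.~Yao. Quantum insertion-deletion channels. arXiv:1901.00984.
\bibitem[LZ22]{LZ} A.~Leverrier, G.~Z\'emor. Efficient decoding up to a constant fraction of the code length for asymptotically good quantum codes. arXiv:2206.07571.
\bibitem[MH21]{MH} R.~Matsumoto, M.~Hagiwara. Constructions of $\ell$-adic $t$-deletion-correcting quantum codes. arXiv:2102.04230.
\bibitem[NC00]{NC} M.~Nielsen, I.~Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.
\bibitem[NH20]{NH} A.~Nakayama, M.~Hagiwara. The first quantum error-correcting code for single deletion errors. \emph{IEICE Commun. Express} 9, 2020.
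\bibitem[NSN26]{NSN} K.~Nakamura, K.~Sato, T.~Nozaki. Insertion correcting capability for quantum deletion-correcting codes. arXiv:2602.20635.
\bibitem[Ouy21]{Ouy} Y.~Ouyang. Permutation-invariant quantum coding for quantum deletion channels. arXiv:2102.02494.
\bibitem[SH21]{SH} T.~Shibayama, M.~Hagiwara. Permutation-invariant quantum codes for deletion errors. arXiv:2102.03015.
\bibitem[SNN26]{SNN} K.~Sasaki, K.~Nakamura, T.~Nozaki. A decoding algorithm for composite errors consisting of deletions and insertions in quantum deletion-correcting codes based on quantum Reed--Solomon codes. arXiv:2605.11510.
\bibitem[SS96]{SS} M.~Sipser, D.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\end{thebibliography}

\end{document}
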